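\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\noindent{\bf Proof: }}{\qquad\rule{2mm}{2mm}\medskip}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\I}{{\mathbb I}}
\newcommand{\E}{\mathop{\mathbb E}\nolimits}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}\nolimits}
\newcommand{\Order}{{\mathrm O}}
\newcommand{\X}{{\mathrm X}}
\newcommand{\Y}{{\mathrm Y}}
\newcommand{\Z}{{\mathrm Z}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\code}{{\mathcal C}}
\newcommand{\labels}{{\mathcal X}}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
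\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\trnorm}[1]{\norm{#1}_{\mathrm{tr}}}

\begin{document}

\title{\bf Approximate Randomization of Quantum States Can Take
Polynomially Fewer Than $d/\epsilon^2$ Unitaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n$-qubit state that is not entangled with the eavesdropper can be
encrypted, to within $\epsilon$ of the completely mixed state in trace
norm, with $\min\{2n,\,n+2\log\frac1\epsilon\}+\Order(1)$ bits of key.
Dickinson and Nayak conjectured that this is optimal up to an additive
constant. We show that for $\epsilon$ near $2^{-n/2}$ it can be improved
by a number of bits linear in $n$. For every $\beta<25/48$ there is a
$c>0$ such that, for large $n$, a key of $(2-c)n$ bits gives error
$2^{-\beta n}$. The scheme is explicit and unitary, and preserves the
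length of the message. Its operators come from the root system $E_8$ and
are not Pauli operators. The constant $c$ we obtain is small.

Next, we let a public random string accompany the ciphertext, as in a
scheme of Ambainis and Smith. Then $n+(2-c')\log\frac1\epsilon+\Order(1)$
bits of key suffice for all $n$ and all $\epsilon\in(0,1]$, where $c'>0$
is a universal constant. Finally, we prove that unitary encryption without
ancilla needs $\min\{2n,\,n+\frac32\log\frac1\epsilon\}-\Order(1)$ bits of
key, with or without such a string.
\end{abstract}

\section{Introduction}

\subsection{The key length of quantum encryption}

In the quantum one-time pad, a sender hides a state by applying to it a
unitary operator selected by a secret key. The receiver knows the key and
undoes the operator. An eavesdropper sees only the average over all keys,
and the scheme is secure when this average hardly depends on the message.
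For perfect secrecy of $n$ qubits, $2n$ bits of key are necessary and
sufficient~\cite{AMTW,BR}.

Hayden, Leung, Shor, and Winter~\cite{HLSW} discovered that about half of
the key can be saved if the message is not entangled with the eavesdropper
and an error $\epsilon$ is tolerated. Ambainis and Smith~\cite{AS} gave
efficient schemes. One of these uses $n+2\log\frac1\epsilon$ bits of key
and appends a public random string of $2n$ bits to the ciphertext. We call
such a string a {\em tag}. Dickinson and Nayak~\cite{DN} dispensed with the
tag, obtaining key length
\begin{equation}\label{eqn-old}
n+2\log\frac1\epsilon+\Order(1),
\end{equation}
that is, $\Order(d/\epsilon^2)$ unitary operators in dimension $d=2^n$.
They conjectured that this length is optimal up to an additive constant.

The same expression has since appeared in several settings.
Aubrun~\cite{Aubrun} proved it for Haar-random unitaries under a stronger
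notion of security. Desrosiers and Dupuis~\cite{DD} extended it to
eavesdroppers with side information, and Lancien and Winter~\cite{LW} to
the approximation of general channels. Temel and \v{S}kori\'c~\cite{TS}
gave a faster scheme with a tag, and their survey lists~(\ref{eqn-old}) as
the shortest known key length. In the other direction, a rank argument
shows that $n+\log(1-\frac\epsilon2)$ bits are needed~\cite{DN}. For
schemes made of Pauli operators, Ref.~\cite{DN} also gives a bound of about
$\min\{2n,\,2\log\frac1\epsilon\}$.

There is a simple reason why~(\ref{eqn-old}) keeps recurring. In the
Frobenius norm, an average of $m\le d^2/2$ unitary conjugations always
leaves an error of order $1/\sqrt m$ (Remark~\ref{rem-frob}). An analysis
that bounds the trace norm by $\sqrt d$ times the Frobenius norm therefore
cannot certify an error below order $\sqrt{d/m}$.

In this article we show that the trace norm itself can be smaller by a
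power of $d$. We construct $d^{2-c}$ unitary operators that randomize every
state to within $d^{-0.52}$. Hence the conjecture of Dickinson and Nayak
fails by $\Omega(n)$ bits for $\epsilon$ near $d^{-1/2}$. With a tag, the
improvement extends to all small $\epsilon$, and the coefficient $2$
in~(\ref{eqn-old}) is replaced by a smaller constant. We also prove that
for unitary schemes without ancilla this coefficient cannot go below $3/2$.

Our analysis rests on the fact that transposition preserves the trace norm.
The same fact underlies quantum data hiding~\cite{DLT,EW}. We use it on
blocks of constant size, and tie the keys of the blocks together with an
error-correcting code. For the obvious choice of blocks, the Plotkin bound
stops this approach at error $d^{-1/2}$. We get past that point with the
root system $E_8$. Its $120$ lines split into $15$ orthonormal bases, and
yet they carry a binary matrix of rank only $9$ that is one on the diagonal
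and vanishes on all other non-orthogonal pairs. Leung, Man\v{c}inska,
Matthews, Ozols, and Roy~\cite{LMMOR}, building on work of
Haemers~\cite{Haemers} and Peeters~\cite{Peeters}, used this gap between
$15$ and $9$ to show that entanglement can increase zero-error capacity. We
take the gap from their work. The way we combine it with anticommuting
matrices is close in spirit to Hrube\v{s}'s construction of sum-of-squares
formulas~\cite{Hrubes}.

Section~\ref{sec-prelim} fixes the model, and Section~\ref{sec-results}
contains the precise statements. The proofs follow in the same order.

\subsection{Preliminaries}\label{sec-prelim}

Logarithms are to base $2$. We write $\norm{M}$, $\norm{M}_F$, and
$\trnorm{M}=\Tr\sqrt{M^\dagger M}$ for the operator, Frobenius, and trace
norms, and $M^\tp$ for the transpose. The completely randomizing map on
$d\times d$ matrices is $\D(M)=\Tr(M)\,\I/d$. We use the same symbol in
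every dimension.

\begin{definition}
A {\em unitary scheme\/} with $m$ keys on $\C^d$ is a sequence of unitary
operators $U_1,\ldots,U_m$ on $\C^d$. Its key length is $\log m$, and its
associated map is
\[
R(\rho)=\frac1m\sum_{j=1}^m U_j\rho\,U_j^\dagger .
\]
The scheme is {\em $\epsilon$-randomizing\/} if
$\trnorm{R(\rho)-\I/d}\le\epsilon$ for every state $\rho$ on $\C^d$.
\end{definition}

This is the model of Ref.~\cite{DN}. There is no ancilla, and decryption is
exact. The next definition covers the schemes with public randomness in
Refs.~\cite{AS,TS}.

\begin{definition}
A {\em tagged scheme\/} with $m$ keys consists of a random variable $t$,
the tag, and a unitary scheme with $m$ keys and map $R_t$ for each value of
$t$. The tag is independent of the key and the message, and is sent in the
clear. The scheme is {\em $\epsilon$-randomizing\/} if
$\E_t\trnorm{R_t(\rho)-\I/d}\le\epsilon$ for every state $\rho$ on $\C^d$.
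\end{definition}

The expectation here is the distance, in trace norm, of the eavesdropper's
entire view from a fixed state. A unitary scheme is a tagged scheme with a
constant tag.

Let $\X,\Y,\Z$ be the Pauli matrices. For
$s=(a,b)\in\F_2^N\times\F_2^N$, let $P_s=\X^a\Z^b$ be the corresponding
real Pauli operator on $N$ qubits. We call $s$ the {\em label\/} of any
multiple of $P_s$. The relation $P_rP_sP_r^\dagger=\chi_r(s)P_s$ defines
signs $\chi_r(s)$, and the functions $\chi_r$ are exactly the characters of
$\F_2^{2N}$. A function $f:\F_2^{2N}\to\R$ defines a linear map
\[
\Lambda_f(M)=\E_s\,f(s)\,P_sMP_s^\dagger ,
\]
where $s$ is uniformly distributed. The constant function gives the quantum
one-time pad, $\Lambda_1=\D$.

By a {\em code\/} of length $r$ we mean an $\F_2$-linear subspace $\code$
of $(\F_2^4)^r$. Its dimension is taken over $\F_2$. Its distance is the
least number of non-zero symbols $u_j\in\F_2^4$ in a non-zero word
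$u\in\code$. The dual $\code^\perp$ is taken with respect to the usual
scalar product $k\cdot u$ on $\F_2^{4r}$.

\subsection{Statement of results}\label{sec-results}

Our main result, proved in Section~\ref{sec-construction}, is the following
construction.

\begin{theorem}\label{thm-main}
For every $\beta\in(0,25/48)$ there is a $c>0$ such that, for all
sufficiently large $n$, there is a $2^{-\beta n}$-randomizing unitary
scheme on $n$ qubits with key length at most $(2-c)n$. Each of its
operators is a tensor product of gates from a finite set that depends only
on $\beta$. The gates can be computed from the key in deterministic time
polynomial in $n$.
\end{theorem}

Since $25/48>1/2$, this beats both the perfect pad and~(\ref{eqn-old}) on
an interval of exponents.

\begin{corollary}\label{cor-main}
There is a $\beta_0<1/2$ with the following property. For every fixed
$\beta\in(\beta_0,25/48)$ and $\epsilon=2^{-\beta n}$, there are
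$\epsilon$-randomizing unitary schemes on $n$ qubits with key length
\[
\min\Big\{2n,\;n+2\log\frac1\epsilon\Big\}-\Omega(n).
\]
\end{corollary}

\begin{remark}\label{rem-constant}
The saving is small. With a random code in place of an explicit one, our
proof gives $c=10^{-6}$ at $\beta=1/2$. The gates are not Pauli operators,
and we do not know whether Pauli operators alone allow a linear saving.
\end{remark}

In Section~\ref{sec-tag} we use a tag to remove the restriction on
$\epsilon$.

\begin{theorem}\label{thm-tag}
There is a universal constant $c'>0$ such that, for all $n\ge1$ and
$\epsilon\in(0,1]$, there is an $\epsilon$-randomizing tagged scheme on $n$
qubits with a tag of at most $2n$ bits and key length at most
\[
n+(2-c')\log\frac1\epsilon+\Order(1).
\]
Encryption and decryption take time polynomial in $n$.
\end{theorem}

In Section~\ref{sec-lower} we limit how far such improvements can go.

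\begin{theorem}\label{thm-lower}
Let $\epsilon\in(0,1]$. The number of keys in any $\epsilon$-randomizing
unitary or tagged scheme on $\C^d$ is at least a universal positive
constant times
\[
\min\Big\{d^2,\;\frac{d}{\epsilon^{3/2}}\Big\}.
\]
\end{theorem}

Thus the best coefficient of $\log\frac1\epsilon$ for tagged schemes is at
least $3/2$ and strictly less than $2$. Likewise, a unitary scheme with
error $2^{-\beta n}$ can save $\Omega(n)$ bits over the perfect pad if
$\beta<25/48$, and only $\Order(1)$ bits if $\beta\ge2/3$. We do not
determine the exact value of either threshold.

\section{An explicit scheme with a short key}\label{sec-construction}

In this section we prove Theorem~\ref{thm-main} and
Corollary~\ref{cor-main}. We first introduce a measure of error that
behaves well under tensor products. We then build a block of constant size
for which this measure is unusually small, and finally combine many blocks
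by means of a code.

For a linear map $\Phi$ on matrices, let $\nu(\Phi)$ be the infimum of
$\sum_j|c_j|$ over all finite representations
\[
\Phi(M)=\sum_j c_j\,V_jM^\tp W_j ,\qquad V_j,W_j\text{ unitary}.
\]
The quantity $\nu$ is homogeneous and subadditive. It does not change when
the output of $\Phi$ is multiplied on either side by a unitary operator.
Moreover, for all maps $\Phi,\Psi$ and all states $\rho$,
\begin{equation}\label{eqn-nu}
\trnorm{\Phi(\rho)}\le\nu(\Phi),
\qquad
\nu(\Phi\otimes\Psi)\le\nu(\Phi)\,\nu(\Psi).
\end{equation}
The first inequality holds because $\rho^\tp$ is a state. The second holds
because transposing both tensor factors transposes the whole matrix.

\begin{proposition}\label{prop-pauli}
For every $f:\F_2^{2N}\to\R$ we have
$\nu(\Lambda_f)\le(\E_sf(s)^2)^{1/2}$. In particular, $\nu(\D)\le1$. If
$f(a,b)=(-1)^{a^\tp Bb}$ for an $N\times N$ matrix $B$ over $\F_2$, then
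\[
\nu(\Lambda_f)\le2^{-\dim\ker(\I+B)}.
\]
\end{proposition}

\begin{proof}
Let $\sigma(a,b)=(-1)^{a\cdot b}$. On one qubit,
$M+\X M\X+\Z M\Z-\Y M\Y=2M^\tp$. Taking tensor products gives
$\Lambda_\sigma(M)=2^{-N}M^\tp$. Hence, for every character $\chi_r$,
\[
\Lambda_{\sigma\chi_r}(M)=P_r\,\Lambda_\sigma(P_r^\dagger M)
=2^{-N}P_rM^\tp P_r .
\]
Expand $\sigma f=\sum_rc_r\chi_r$, and suppose that $K$ of the coefficients
are non-zero. Then $f=\sum_rc_r\,\sigma\chi_r$. By the Cauchy--Schwarz
inequality and Parseval's identity,
\[
\nu(\Lambda_f)\le2^{-N}\sum_r|c_r|\le2^{-N}\sqrt K\,(\E_sf(s)^2)^{1/2}.
\]
The first claim follows from $K\le4^N$. In the second,
$\sigma f=(-1)^{a^\tp(\I+B)b}$. If $\I+B$ has rank $q$, this is a function
of $2q$ linear forms in $(a,b)$, so $K\le4^q$ and
$\nu(\Lambda_f)\le2^{q-N}$.
\end{proof}

We pause to explain what is needed from a block; this paragraph is not used
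in the proofs. The sign $\sigma$ splits the Pauli operators on $N$ qubits
into two classes of nearly equal size. Up to normalization, the classes
give the Werner--Holevo maps $\D(M)\pm2^{-N}M^\tp$~\cite{WH}. Suppose that
we cut $n$ qubits into such blocks, and require the sequence of classes to
lie in the dual of a binary code of dimension $g$ and relative distance
$\delta$. This saves about $g$ bits, and $\nu$ bounds the error by about
$2^{g-\delta n}$. To improve on~(\ref{eqn-old}) by a linear number of bits
we would need codes of positive rate with $\delta>1/2$, which the Plotkin
bound forbids. The block below has sixteen classes, so that $\delta$ may
approach $15/16$. Its error exponent is $5/9$ rather than $1$, and
$\frac{15}{16}\cdot\frac59=\frac{25}{48}>\frac12$.

Let $\labels=\F_2^4\times\F_2^3$, a set of $128$ indices, and let
$i(x)\in\F_2^4$ be the first component of $x\in\labels$.

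\begin{proposition}\label{prop-matrices}
There are vectors $\xi_x\in\R^8$ and $126\times126$ matrices $A_x$ over
$\F_2$, for $x\in\labels$, with the following properties.
\begin{enumerate}
\item For each $i\in\F_2^4$, the eight vectors $\xi_x$ with $i(x)=i$ form
an orthonormal basis of $\R^8$.
\item If $i(x)\ne i(y)$ and $\ip{\xi_x,\xi_y}\ne0$, then
$\dim\ker(\I+A_x+A_y)=70$.
\end{enumerate}
\end{proposition}

\begin{proof}
The root system $E_8$ provides fifteen orthonormal bases of $\R^8$ such
that vectors from different bases have inner product $0$ or $\pm1/2$. We
list them in Appendix~\ref{sec-e8}. Assign these bases to the fifteen
non-zero values of $i$, and assign the standard basis to $i=0$.

Consider first the $120$ indices with $i(x)\ne0$. The matrix with entries
$1+2\ip{\xi_x,\xi_y}$ is integral and has real rank at most $9$. All its
minors of order $10$ vanish, so its rank modulo $2$ is also at most $9$.
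Consequently there are vectors $v_x\in V=\F_2^9$ and linear functionals
$\phi_x$ on $V$ with
\[
\phi_x(v_y)\equiv1+2\ip{\xi_x,\xi_y}\pmod 2 .
\]
In particular $\phi_x(v_x)=1$, so $V$ is the direct sum of the span of
$v_x$ and $K_x=\ker\phi_x$. The fourth exterior power of $V$, which has
dimension $\binom94=126$, splits accordingly:
\[
\textstyle\bigwedge^4V=\big(v_x\wedge\bigwedge^3K_x\big)\oplus\bigwedge^4K_x .
\]
Let $A_x$ be the projection onto the first summand along the second,
written in a fixed basis of $\bigwedge^4V$. Its kernel has dimension
$\binom84=70$. For the eight indices with $i(x)=0$, let $A_x=\I$.

We verify the second property. If $i(x)=0$ and $i(y)\ne0$, then
$\I+A_x+A_y=A_y$, and the kernel has dimension $70$. Now let $i(x),i(y)$ be
distinct and non-zero, with $\ip{\xi_x,\xi_y}=\pm1/2$. Then
$\phi_x(v_y)=\phi_y(v_x)=0$. Thus $v_x$, $v_y$, and seven vectors spanning
$K_x\cap K_y$ form a basis of $V$. The wedge products of four of these nine
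vectors diagonalize both $A_x$ and $A_y$. The eigenvalue of $A_x$ is $1$
exactly when $v_x$ is a factor, and similarly for $A_y$. The kernel of
$\I+A_x+A_y$ is therefore spanned by the products containing exactly one of
$v_x,v_y$. There are $2\binom73=70$ of them.
\end{proof}

We now turn these data into unitary operators.

\begin{proposition}\label{prop-block}
Let $\ell\ge1$ and $n_0=126\ell+64$. There are sixteen unitary schemes on
$n_0$ qubits, each with $2^{2n_0-4}$ keys, whose maps have the form
\begin{equation}\label{eqn-block}
R_k=\sum_{u\in\F_2^4}(-1)^{k\cdot u}\,\Phi_u\qquad(k\in\F_2^4),
\end{equation}
where $\Phi_0=\D$ and $\nu(\Phi_u)\le2^{-(70\ell-5)}$ for all $u\ne0$.
\end{proposition}

\begin{proof}
Divide the message qubits into a first register of $N=126\ell$ qubits and a
second of $64$ qubits. Let $B_x$ be the direct sum of $\ell$ copies of
$A_x$. For $s=(a,b)\in\F_2^{2N}$, put $f_x(s)=(-1)^{a^\tp B_xb}$.

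On the second register, take the $128$ Jordan--Wigner operators
\[
\Z^{\otimes(j-1)}\otimes\X\otimes\I,\qquad
\Z^{\otimes(j-1)}\otimes\Y\otimes\I\qquad(1\le j\le64),
\]
and name them $\gamma_x$, $x\in\labels$, in any order. They are Hermitian,
square to the identity, and anticommute in pairs. So $\sum_xw_x\gamma_x$ is
unitary for every real unit vector $w$. They generate all Pauli operators
up to phase, so their labels $s_x$ form a basis of $\F_2^{128}$. Let $H$ be
the kernel of the linear map $\F_2^{128}\to\labels=\F_2^7$ that sends $s_x$
to $x$. Then $|H|=2^{121}$, and the $128$ cosets $s_x+H$ partition
$\F_2^{128}$.

The key of the $k$-th scheme is a triple $(s,p,h)$ with $s\in\F_2^{2N}$,
$p\in\{1,\ldots,8\}$, and $h\in H$. Its length is $2N+3+121=2n_0-4$. It
selects the operator
\begin{equation}\label{eqn-gate}
U^{(k)}_{s,p,h}=P_s\otimes
\Big(\frac14\sum_{x\in\labels}(-1)^{k\cdot i(x)}f_x(s)\,\xi_x(p)\,\gamma_x\Big)P_h ,
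\end{equation}
where $\xi_x(p)$ is the $p$-th coordinate of $\xi_x$. The vectors $\xi_x$
make up sixteen orthonormal bases, so $\sum_x\xi_x(p)^2=16$. The
coefficients of the $\gamma_x$ thus form a real unit vector, and the
operator is unitary.

Define $\Theta_{xy}(M)=\E_{h\in H}\gamma_xP_hMP_h^\dagger\gamma_y$. We
expand the conjugation by~(\ref{eqn-gate}) and average over the key, using
$\E_p\xi_x(p)\xi_y(p)=\ip{\xi_x,\xi_y}/8$. This gives~(\ref{eqn-block})
with
\begin{equation}\label{eqn-phi}
\Phi_u=\frac1{128}\sum_{x,y\,:\;i(x)+i(y)=u}
\ip{\xi_x,\xi_y}\;\Lambda_{f_xf_y}\otimes\Theta_{xy}.
\end{equation}

For $u=0$, the vectors $\xi_x,\xi_y$ lie in the same basis, and only the
terms $x=y$ remain. The first tensor factor is then $\Lambda_1=\D$. The
average of $\Theta_{xx}$ over $x$ is also $\D$, since the label $s_x+h$ is
uniformly distributed. Hence $\Phi_0=\D$.

For $u\ne0$, every non-zero term in~(\ref{eqn-phi}) has
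$\dim\ker(\I+B_x+B_y)=70\ell$, by Proposition~\ref{prop-matrices}.
Proposition~\ref{prop-pauli} gives $\nu(\Lambda_{f_xf_y})\le2^{-70\ell}$.
Apart from the unitary factors $\gamma_x$ and $\gamma_y$, the map
$\Theta_{xy}$ is $\Lambda_f$ with $f$ equal to $128$ times the indicator of
$H$. The same proposition gives $\nu(\Theta_{xy})\le\sqrt{128}$. Finally,
for fixed $x$ the vector $\xi_y$ runs through one orthonormal basis, so
$\sum_y|\ip{\xi_x,\xi_y}|\le\sqrt8$. Altogether,
\[
\nu(\Phi_u)\le\sqrt8\cdot2^{-70\ell}\cdot\sqrt{128}=2^{5-70\ell},
\]
as required.
\end{proof}

One block saves four bits of key. A code lets these savings accumulate
while the error falls exponentially in the number of blocks.

\begin{proposition}\label{prop-code}
Let $\code$ be a code of length $r$, dimension $g$, and distance at least
$\delta r$, and let $n\ge rn_0$. Then there is a unitary scheme on $n$
qubits with key length $2n-g$ whose map $R$ satisfies
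\[
\nu(R-\D)\le2^{\,g-(70\ell-5)\delta r}.
\]
\end{proposition}

\begin{proof}
Choose $k=(k_1,\ldots,k_r)$ uniformly from $\code^\perp$, which takes
$4r-g$ bits. Encrypt the $j$-th block of $n_0$ qubits with the scheme
$R_{k_j}$, using $2n_0-4$ fresh bits. Encrypt the remaining $n-rn_0$ qubits
with the perfect pad. The total key length is $2n-g$.

The average of $(-1)^{k\cdot u}$ over $k\in\code^\perp$ is $1$ if
$u\in\code$, and $0$ otherwise. By~(\ref{eqn-block}),
\[
R=\sum_{u\in\code}\Phi_{u_1}\otimes\cdots\otimes\Phi_{u_r}\otimes\D .
\]
The zero word contributes $\D$. In every other term, at least $\delta r$
factors have $\nu\le2^{-(70\ell-5)}$, and the others have $\nu\le1$. The
claim follows from~(\ref{eqn-nu}) and subadditivity.
\end{proof}

\begin{proof}(of Theorem~\ref{thm-main})
Since $\beta<\frac{70}{126}\cdot\frac{15}{16}$, we may fix
$\delta<15/16$ and $\ell$ so that
\[
\kappa=(70\ell-5)\,\delta-\beta n_0>0 .
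\]
We use the standard concatenated codes of Zyablov~\cite{Zyablov} over
$\F_{16}\cong\F_2^4$. For every $\delta<15/16$ there is an $\alpha>0$ such
that, for all large $r$, a basis of a code of length $r$, dimension at
least $\alpha r$, and distance at least $\delta r$ can be computed in time
polynomial in $r$. (One concatenates a Reed--Solomon code with a greedily
constructed linear code of length $\Order(\log r)$, and pads with
$\Order(\log r)$ zeros.) Passing to a subcode, we may assume that
$\alpha\le\kappa/2$ and that the dimension is $g=\lceil\alpha r\rceil$.

Apply Proposition~\ref{prop-code} with $r=\lfloor n/n_0\rfloor$. For large
$n$,
\[
g-(70\ell-5)\delta r\;\le\;1-\frac{\kappa r}2-\beta n_0r
\;\le\;-\beta n_0(r+1)\;\le\;-\beta n .
\]
By~(\ref{eqn-nu}) the scheme is $2^{-\beta n}$-randomizing. Its key length
is $2n-g\le(2-c)n$, with $c=\alpha/(2n_0)$. Each operator is a tensor
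product of gates of the form~(\ref{eqn-gate}) and single-qubit Pauli
operators. To compute them from the key we need only a basis of
$\code^\perp$, which Gaussian elimination provides.
\end{proof}

\begin{proof}(of Corollary~\ref{cor-main})
For $\beta\ge1/2$ the minimum is $2n$, and Theorem~\ref{thm-main} applies
directly. Let $c$ be its constant for the exponent $1/2$, and set
$\beta_0=(1-c)/2$. For $\beta_0<\beta<1/2$, the scheme with error
$2^{-n/2}$ is also $2^{-\beta n}$-randomizing. Its key is shorter than
$(1+2\beta)n$ by at least $2(\beta-\beta_0)n$ bits.
\end{proof}

For the value in Remark~\ref{rem-constant}, take $\beta=1/2$, $\ell=40$,
and $\delta=0.914$, so that $n_0=5104$ and $\kappa=2.63$. By the Chernoff
bound, a uniformly random word has fewer than $\delta r$ non-zero symbols
with probability at most $2^{-0.0061r}$. A union bound shows that for large
$r$ a random linear code of dimension $\lceil0.006r\rceil$ has distance at
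least $\delta r$ with high probability. Finally, $0.006/5104>10^{-6}$.

\section{Arbitrary error with a public tag}\label{sec-tag}

In this section we prove Theorem~\ref{thm-tag}. After a public random
change of basis, all but about $2\log\frac1\epsilon$ of the qubits can be
hidden with one bit of key each. This step is a metric uncertainty relation
in the sense of Fawzi, Hayden, and Sen~\cite{FHS}, and we include the short
second-moment proof. The other qubits are then encrypted by
Theorem~\ref{thm-main}.

\begin{proposition}\label{prop-tag}
Let $1\le n_1\le n$. Suppose that there is an $\epsilon_1$-randomizing
unitary scheme on $n_1$ qubits with key length $k_1$. Then there is an
$(\epsilon_1+2^{-n_1/2})$-randomizing tagged scheme on $n$ qubits with key
length $n-n_1+k_1$ and a tag of $2n$ bits. The additional operations take
time polynomial in $n$.
\end{proposition}

\begin{proof}
Identify $\F_2^n$ with the field of $2^n$ elements, which can be
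constructed in deterministic polynomial time~\cite{Shoup}. The tag is a
uniformly random pair $t=(t_1,t_2)$ of field elements with $t_1\ne0$. Let
$S$ be the symmetric $0$--$1$ matrix of the bilinear form
$(x,y)\mapsto\mathrm{tr}(t_2xy)$, where $\mathrm{tr}$ is the field trace.
Define
\[
V_t\ket x=\mathrm i^{\,x^\tp Sx}\;\mathrm H^{\otimes n}\ket{t_1x}.
\]
Here $\mathrm H$ is the Hadamard gate, and the exponent is computed modulo
$4$. Since $S$ is symmetric, that exponent depends only on $x$ modulo $2$.
The operator $V_t$ is a Clifford circuit of size $\Order(n^2)$. Up to a
phase,
\[
V_t^\dagger\Z^uV_t=\X^w\Z^{Sw},\qquad w=t_1^{-1}u .
\]
For $u\ne0$, the vector $w$ is uniform among non-zero vectors. Given $w$,
the vector $Sw$ is uniform, because the trace form is non-degenerate. Every
state satisfies $\sum_s|\Tr(P_s\rho)|^2=2^n\Tr\rho^2\le2^n$. Therefore
\begin{equation}\label{eqn-second}
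\E_t\,\big|\Tr(\Z^uV_t\rho V_t^\dagger)\big|^2\le\frac1{2^n-1}
\qquad(u\ne0).
\end{equation}

To encrypt, apply $V_t$. Then apply $\Z^z$ to the first $n_2=n-n_1$ qubits,
where $z$ consists of $n_2$ secret bits, and apply the given scheme to the
last $n_1$ qubits with an independent key. Averaging over $z$ turns
$V_t\rho V_t^\dagger$ into a state
$\sum_yp_t(y)\ketbra yy\otimes\rho_{t,y}$, where $p_t$ is a distribution on
$\F_2^{n_2}$. The given scheme maps each $\rho_{t,y}$ to within
$\epsilon_1$ of the completely mixed state. Hence
\[
\trnorm{R_t(\rho)-\I/2^n}\le\epsilon_1+\sum_y\big|p_t(y)-2^{-n_2}\big| .
\]
By Cauchy--Schwarz and Parseval, the square of the last sum is at most
$\sum_u|\Tr(\Z^uV_t\rho V_t^\dagger)|^2$, taken over the non-zero $u$
supported on the first $n_2$ positions. By~(\ref{eqn-second}), the
expectation of this is at most $(2^{n_2}-1)/(2^n-1)\le2^{-n_1}$. Jensen's
inequality completes the proof.
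\end{proof}

\begin{proof}(of Theorem~\ref{thm-tag})
Fix $\beta=0.51$. Let $c\in(0,1)$ and $n_*$ be such that
Theorem~\ref{thm-main} holds with constant $c$ for at least $n_*$ qubits.
Put $L=\log\frac1\epsilon$ and $n_1=\max\{n_*,\lceil2L\rceil+2\}$.

If $n\ge n_1$, apply Proposition~\ref{prop-tag} to the scheme of
Theorem~\ref{thm-main} on $n_1$ qubits. The error is at most
$2\cdot2^{-n_1/2}\le\epsilon$, and the key length is at most $n+(1-c)n_1$.

If $\max\{n_*,L/\beta\}\le n<n_1$, use Theorem~\ref{thm-main} on all $n$
qubits. The error is at most $2^{-\beta n}\le\epsilon$, and the key length
is again at most $n+(1-c)n_1$.

Otherwise $n<\max\{n_*,L/\beta\}$, and the perfect pad has key length
$2n\le n+L/\beta+n_*$. In all three cases the theorem holds with
$c'=\min\{2c,\,2-1/\beta\}>0$.
\end{proof}

\section{A limit to the savings}\label{sec-lower}

In this section we prove Theorem~\ref{thm-lower}. A scheme with few keys
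has a Choi state of low rank, so the spectrum of its deviation from the
completely mixed state is strongly skewed. A Khintchine inequality shows
that in a secure scheme this deviation is close to the partial transpose of
an operator of small trace norm. Such a partial transpose, suitably
truncated, has a small third moment. Comparing the two facts gives the
bound.

We write operators on $\C^d\otimes\C^d$ as
$W=\sum_{i,j}\ketbra ij\otimes W_{ij}$. The partial transpose is
$W^\Gamma=\sum_{i,j}\ketbra ji\otimes W_{ij}$, and $\Tr_1,\Tr_2$ trace out
the first and second factor, respectively. For the map $R$ of a unitary
scheme with $m$ keys, let
\begin{equation}\label{eqn-choi}
\omega=\frac1d\sum_{i,j}\ketbra ij\otimes R(\ketbra ij),
\qquad J=\omega-\frac{\I}{d^2}.
\end{equation}
The Choi state $\omega$ is a mixture of $m$ maximally entangled pure
states. It has rank at most $m$, and both of its marginals are $\I/d$.

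\begin{remark}\label{rem-frob}
Since $\sum_iJ_{ii}=0$, the fourth moments of a uniformly random unit
vector $\psi$ give
\[
\E_\psi\norm{R(\ketbra\psi\psi)-\I/d}_F^2=\frac d{d+1}\norm J_F^2
\ge\frac d{d+1}\Big(\frac1m-\frac1{d^2}\Big).
\]
This is the barrier for the Frobenius norm mentioned in the introduction.
\end{remark}

The first of our two tools is a form of the non-commutative Khintchine
inequality of order two~\cite{LP,HP}. Both tools are proved in
Appendix~\ref{sec-tools}.

\begin{proposition}\label{prop-khintchine}
There is a universal constant $C$ such that every Hermitian operator $J$ on
$\C^d\otimes\C^d$ can be written as $J=L+Y^\Gamma+E+E^\dagger$, where $L$
and $Y$ are Hermitian and
\[
\trnorm L+\trnorm Y+2\Tr\sqrt{\Tr_1E^\dagger E}
\;\le\;C\,\E_{z,w}\Big\|\sum_{i,j}z_iw_jJ_{ij}\Big\|_{\mathrm{tr}} .
\]
Here $z$ and $w$ are independent and uniform in $\{\pm1\}^d$.
\end{proposition}

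\begin{proposition}\label{prop-third}
Let $Y=Y_1-Y_2$, where $Y_1,Y_2$ are positive semidefinite operators on
$\C^d\otimes\C^d$. Suppose that both partial traces of $Y_1+Y_2$ are at
most $\lambda\I$. Then
\[
\norm{Y^\Gamma}\le\lambda\qquad\text{and}\qquad
\big|\Tr\,(Y^\Gamma)^3\big|\le d\lambda^3 .
\]
\end{proposition}

\begin{proof}(of Theorem~\ref{thm-lower})
It suffices to treat tagged schemes. For unit vectors $\psi,\phi$, the
polarization identity expresses $\ketbra\psi\phi$ as a linear combination
of pure states, with coefficients whose absolute values sum to $2$. Thus
$\E_t\trnorm{(R_t-\D)(\ketbra\psi\phi)}\le2\epsilon$. Take
$\psi=z/\sqrt d$ and $\phi=w/\sqrt d$, and average over the signs. We can
then fix a value of the tag for which the operator $J$
in~(\ref{eqn-choi}) satisfies
\[
\E_{z,w}\Big\|\sum_{i,j}z_iw_jJ_{ij}\Big\|_{\mathrm{tr}}\le2\epsilon .
\]
Put $\eta=2C\epsilon$. Proposition~\ref{prop-khintchine} gives
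$J=L+Y^\Gamma+E+E^\dagger$ with
\begin{equation}\label{eqn-budget}
\trnorm L+\trnorm Y+2\Tr\Sigma\le\eta,
\qquad\Sigma=\sqrt{\Tr_1E^\dagger E}.
\end{equation}

If $\eta>1/8$, then $\epsilon$ exceeds a universal constant. A state of
rank at most $m$ is at distance at least $2(1-m/d)$ from $\I/d$, so
$m\ge d/2$, and we are done. If $\eta\le1/8$ and $m$ exceeds $d^2/8$ or
$d/(256\eta^2)$, we are done as well. So assume that
\begin{equation}\label{eqn-assume}
\eta\le\frac18,\qquad m\le\frac{d^2}8,\qquad m\le\frac d{256\eta^2}.
\end{equation}

We begin by discarding the directions in which $Y$ or $E$ is large. Let
$\lambda=8\eta/d$. The {\em low subspace\/} of a positive semidefinite
operator is the span of its eigenvectors with eigenvalue at most $\lambda$.
Let $Q_1$ project onto the low subspace of $\Tr_2|Y|$. Let $Q_2$ project
onto the intersection of the low subspaces of $\Tr_1|Y|$ and $\Sigma$.
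By~(\ref{eqn-budget}), each of $\I-Q_1$ and $\I-Q_2$ has rank at most
$\eta/\lambda=d/8$. Put $Q=Q_1^\tp\otimes Q_2$. Since the marginals of
$\omega$ are completely mixed, $\Tr Q\omega Q\ge3/4$.

Let $G=QY^\Gamma Q$. This is the partial transpose of
$(Q_1\otimes Q_2)Y(Q_1\otimes Q_2)$. Proposition~\ref{prop-third}, applied
to the compressions of the positive and negative parts of $Y$, gives
\begin{equation}\label{eqn-g}
\norm G\le\lambda,\qquad|\Tr G^3|\le d\lambda^3 .
\end{equation}
Let $E'=Q(E+E^\dagger)Q$. We have
$\norm{QEQ}_F^2\le\Tr(Q_2\Sigma^2)\le\lambda\Tr\Sigma\le\lambda\eta/2$, and
so $\norm{E'}_F\le\sqrt{2\lambda\eta}=4\eta/\sqrt d$. Compressing the
decomposition of $J$ yields
\begin{equation}\label{eqn-split}
G=Q\omega Q-\frac Q{d^2}-QLQ-E' .
\end{equation}

Write $G=G_+-G_-$ for the decomposition into positive and negative parts.
We first show that $G_+$ has a large third moment. Let $\Pi$ project onto
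the support of $Q\omega Q$; its rank is at most $m$.
By~(\ref{eqn-split}) and~(\ref{eqn-assume}),
\[
\Tr\Pi G_+\;\ge\;\Tr\Pi G\;\ge\;
\frac34-\frac m{d^2}-\eta-4\eta\sqrt{\frac md}\;\ge\;\frac14 .
\]
H\"older's inequality bounds the left side by
$m^{2/3}(\Tr G_+^3)^{1/3}$. Hence
\begin{equation}\label{eqn-plus}
\Tr G_+^3\ge\frac1{64m^2}.
\end{equation}

Next we show that $\mu=\Tr G_-^3$ is small. H\"older's inequality gives
$\Tr G_-^2\le(\mu d)^{2/3}$, and~(\ref{eqn-g}) gives
$\norm{G_-^2}_F\le\sqrt{\lambda\mu}$. Since $Q\omega Q$ is positive
semidefinite, equation~(\ref{eqn-split}) implies
\begin{align*}
\mu=-\Tr G_-^2G
&\le\frac{\Tr G_-^2}{d^2}+\norm{G_-^2}\trnorm L+\norm{G_-^2}_F\norm{E'}_F\\
&\le\mu^{2/3}d^{-4/3}+\lambda^2\eta+\sqrt{2\lambda^2\eta\,\mu}.
\end{align*}
One of the last three terms is at least $\mu/3$. It follows that
$\mu\le27d^{-4}+18\lambda^2\eta$.

Finally, $\Tr G_+^3=\Tr G^3+\mu$. Together with~(\ref{eqn-g})
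and~(\ref{eqn-plus}), this gives
\[
\frac1{64m^2}\;\le\;d\lambda^3+\frac{27}{d^4}+18\lambda^2\eta
\;=\;\frac{27}{d^4}+\frac{1664\,\eta^3}{d^2}.
\]
Thus $m$ is at least a universal constant times
$\min\{d^2,d/\eta^{3/2}\}$. Since $\eta=2C\epsilon$, the theorem follows.
\end{proof}

\appendix

\section{Proofs of the two matrix inequalities}\label{sec-tools}

Proposition~\ref{prop-khintchine} is essentially due to Haagerup and
Pisier~\cite{HP}. To make the form we need easy to check, we derive it from
two first-order inequalities.

The first is the Khintchine inequality of Lust-Piquard and Pisier~\cite{LP}
(see also Ref.~\cite{PX}). Let $x_1,\ldots,x_d$ belong to a von Neumann
algebra with a finite faithful normal trace, and let $\norm\cdot_1$ be the
associated trace norm. Then, for a universal constant $C_0$,
\begin{equation}\label{eqn-lp}
\inf_{x_i=a_i+b_i}\Big\{
\Big\|\Big(\sum_ia_i^\dagger a_i\Big)^{1/2}\Big\|_1+
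\Big\|\Big(\sum_ib_ib_i^\dagger\Big)^{1/2}\Big\|_1\Big\}
\le C_0\,\E_z\Big\|\sum_iz_ix_i\Big\|_1 .
\end{equation}

The second is from Ref.~\cite[Section~1]{HP}. Let $g_1,\ldots,g_d$ be the
unitary operators by which the generators of the free group act in its left
regular representation. For all bounded operators $a_i$ between two Hilbert
spaces,
\begin{equation}\label{eqn-hp}
\Big\|\sum_ig_i\otimes a_i\Big\|\le2\max\Big\{
\Big\|\sum_i\ket i\otimes a_i\Big\|,\;
\Big\|\sum_i\bra i\otimes a_i\Big\|\Big\}.
\end{equation}

\begin{proof}(of Proposition~\ref{prop-khintchine})
The $g_i$ are orthonormal for the canonical trace of the group von Neumann
algebra. By operator concavity of the square root,
\[
\Big\|\sum_ig_i\otimes a_i\Big\|_1\le
\Big\|\Big(\sum_ia_i^\dagger a_i\Big)^{1/2}\Big\|_1 ,
\]
and likewise with $a_ia_i^\dagger$ on the right. So~(\ref{eqn-lp}) implies
$\|\sum_ig_i\otimes x_i\|_1\le C_0\E_z\|\sum_iz_ix_i\|_1$. Write
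$\widetilde W=\sum_{i,j}g_i\otimes g_j\otimes W_{ij}$, and let $e$ be the
expectation in the statement of the proposition. Applying the last
inequality once for each index gives $\|\widetilde J\|_1\le C_0^2e$.

Applying~(\ref{eqn-hp}) once for each index gives
$\|\widetilde W\|\le4[W]$, where
\[
[W]=\max\Big\{\norm W,\;\norm{W^\Gamma},\;
\Big\|\sum_{i,j}\ket{i,j}\otimes W_{ij}\Big\|,\;
\Big\|\sum_{i,j}\bra{i,j}\otimes W_{ij}\Big\|\Big\}.
\]
The trace of $\widetilde W^\dagger\widetilde J$ equals $\Tr W^\dagger J$.
Hence $|\Tr W^\dagger J|\le4C_0^2e\,[W]$ for every $W$.

Each of the four norms in $[W]$ is the operator norm of a rearrangement of
the entries of $W$. Its dual is the trace norm of the same rearrangement.
The dual of a maximum of norms is the infimal convolution of their duals.
Therefore $J=L_0+Y_0^\Gamma+E_1+E_2$, with
\[
\trnorm{L_0}+\trnorm{Y_0}+\Tr\sqrt{\Tr_1E_1^\dagger E_1}
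+\Tr\sqrt{\Tr_1E_2E_2^\dagger}\;\le\;4C_0^2e .
\]
Let $L$ and $Y$ be the Hermitian parts of $L_0$ and $Y_0$, and let
$E=(E_1+E_2^\dagger)/2$. Since $J$ is Hermitian,
$J=L+Y^\Gamma+E+E^\dagger$. The triangle inequality gives the stated bound
with $C=4C_0^2$.
\end{proof}

\begin{proof}(of Proposition~\ref{prop-third})
Decompose $Y_1$ and $Y_2$ into rank-one terms. This gives
$Y=\sum_a\theta_a\ketbra{y_a}{y_a}$ with $\theta_a=\pm1$ and
$Y_1+Y_2=\sum_a\ketbra{y_a}{y_a}$. Write
$\ket{y_a}=\sum_i\ket i\otimes K_a\ket i$. The hypothesis says that
\begin{equation}\label{eqn-kraus}
\sum_aK_aK_a^\dagger\le\lambda\I,\qquad\sum_aK_a^\dagger K_a\le\lambda\I .
\end{equation}
Let $\mathrm S$ be the operator that swaps the two tensor factors. Then
\[
(\ketbra{y_a}{y_a})^\Gamma
=(\I\otimes K_a)\,\mathrm S\,(\I\otimes K_a^\dagger)
=(K_a^\dagger\otimes K_a)\,\mathrm S .
\]
Since $-\I\le\mathrm S\le\I$, the first expression shows that
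$\pm Y^\Gamma\le\I\otimes\sum_aK_aK_a^\dagger\le\lambda\I$. The second
expression gives
\[
\Tr\,(Y^\Gamma)^3=\sum_{a,b,c}\theta_a\theta_b\theta_c\,
\Tr\big[(K_a^\dagger K_bK_c^\dagger)(K_aK_b^\dagger K_c)\big].
\]
By Cauchy--Schwarz, the absolute value of this is at most
\[
\Big(\sum_{a,b,c}\big\|K_a^\dagger K_bK_c^\dagger\big\|_F^2\Big)^{1/2}
\Big(\sum_{a,b,c}\big\|K_aK_b^\dagger K_c\big\|_F^2\Big)^{1/2}.
\]
Summing over $a$, $b$, and $c$ in turn and using~(\ref{eqn-kraus}), we find
that each of the two sums is at most $d\lambda^3$.
\end{proof}

\section{Fifteen bases from the root system $E_8$}\label{sec-e8}

Here we describe the bases used in Proposition~\ref{prop-matrices}. Their
vectors are the normalized roots of $E_8$, one from each antipodal pair. A
different description of such a partition appears in
Ref.~\cite[Section~4]{LMMOR}.

Index the coordinates of $\R^8$ by the points of $\F_2^3$. The first basis
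is the standard one. The other fourteen are indexed by a non-zero vector
$a\in\F_2^3$ and a parity $b\in\{0,1\}$. The vector $a$ divides $\F_2^3$
into two parallel planes, $\{p:a\cdot p=0\}$ and $\{p:a\cdot p=1\}$, of
four points each. For each of these planes, take the vectors that equal
$\pm1/2$ on the plane, vanish off it, and have a number of negative entries
congruent to $b$ modulo $2$. Keep one vector from each antipodal pair. This
leaves four vectors per plane, and eight in all.

\begin{proposition}
These fifteen sets are orthonormal bases of $\R^8$. Vectors from different
sets have inner product $0$ or $\pm1/2$.
\end{proposition}

\begin{proof}
All the vectors have unit length, and vectors on parallel planes are
orthogonal. Two distinct chosen vectors on the same plane with the same
parity differ in sign in exactly two places, so they too are orthogonal.
Each set is therefore an orthonormal basis.

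A standard basis vector has inner product $0$ or $\pm1/2$ with any vector
of the other fourteen sets. Two vectors on the same plane with different
parities differ in sign in one or three places, so their inner product is
$\pm1/2$. Two planes that are not parallel meet in two points, so vectors
on them have inner product $(\pm1\pm1)/4$. This covers all cases.
\end{proof}

\end{document}
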